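# CHAINREPAIR: MINIMAX-OPTIMAL LIFELONG REPAIR OF AGENT MEMORY UNDER DETERMINISTIC REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deletion that repairs one agent failure can cause the next. We ask how many incidents an agent must suffer over its lifetime when its memory is repaired as well as possible. We assume deterministic replay, deletion-stable retrieval of at most $m\ge2$ records per task, and an unknown set of at most $k$ deletions that repairs every task. A policy may withhold up to $k$ records at a time. We determine the optimum exactly, in the worst case over stores and task streams. For deterministic policies it is $m+m^2+\dots+m^k$. For randomized policies with full replay access, it is the expected weight of the heaviest path in a depth-$k$, $m$-ary tree with independent unit exponential weights. This is below $3.7k$ when $m=4$. More generally, we find the exact optimum when the deployed repair may exceed the current minimum size by at most $\Delta\le k$. Its order is $k^2\log m/(\Delta+1)$, and our policy CHAINREPAIR attains it. We also determine the effect of a replay budget within a factor $O(k\log m)$. For single top-4 reads, one replay per task lowers the optimum from $\Theta(4^k)$ to $O(k^5)$.

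## 1 INTRODUCTION

A poisoned memory record can affect an agent long after it is written (Chen et al., 2024; Dong et al., 2025). A repair lasts just as long, because every later task retrieves from the repaired store. The operator therefore needs to know *how many more failures will occur, and which repair keeps that number smallest.*

WITREPAIR (Anonymous, 2026) finds a minimum deletion for one failed task and certifies that nothing smaller works. Its experiments also show what this certificate leaves open. Two searches that return equally small certified repairs disagree on 82 of 144 follow-up tasks (Appendix E.2 there). An incident may be repaired by deleting either of two records, and only a later task reveals which one was needed. Restoring that record and deleting the other can then expose a new harmful record.

We formulate repair over a stream of tasks. The operator withholds a small set of records, observes the next task, replays it under other deletions, and revises the set. The cost is the number of failures in deployment. The natural policy is to keep a certified minimum repair of all tasks seen so far. We show that, with any deterministic tie-breaking rule, this policy can suffer exponentially many incidents.

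CHAINREPAIR keeps a search tree of repairs that have not been refuted. It gives the remaining nodes random exponential weights and deploys the first node on the heaviest chain. The probability of choosing a node equals the amount by which refuting it lowers the expected chain weight. This identity yields both the guarantee and a matching lower bound.

We prove three results under deterministic replay and deletion-stable retrieval. First, if some set of at most $k$ deletions repairs the whole stream and replays are unrestricted, we find the exact worst-case incident count for deterministic policies, for randomized policies, and for every additive allowance above minimum size. Second, under the same repairability assumption, we bound the exchange rate between replays and incidents from both sides. The retrieval-class count of WITREPAIR governs this rate. Third, we give an upper bound when the correct repair changes over time or fails on some tasks. No bound depends explicitly on the store size or stream length.

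## 2 PROBLEM FORMULATION

**Tasks.** We use the execution model of WITREPAIR. For a set $R$ of deleted actionable records, $\Phi_x(R)=1$ means that task $x$ runs safely and validly. An execution makes at most $T$ reads. Each read scans a ranking until it finds $q$ surviving records. Transitions are deterministic, and deletion affects them only through retrieval.

When a scan first reaches an actionable record, the execution *tests* whether that record is deleted or kept. A task is therefore a binary decision tree with labels in $\{0,1\}$. No path tests a record twice, and every path keeps at most $m=qT$ records. Our upper bounds use only this property. Our lower bounds use single reads with $q=m$. Throughout, $m\ge2$ and $k\ge1$. We do not assume that $\Phi_x$ is monotone.

**Lifelong repair.** In round $t=1,\dots,N$:

1. The policy deploys a deletion set $R_t$ with $|R_t|\le k$. Earlier deletions may be reversed.
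2. Task $x_t$ runs. An *incident* occurs if $\Phi_{x_t}(R_t)=0$.
3. The policy may make $s$ replays of tasks seen so far.

Each execution reveals its tests and label. A replay may decide whether to mask a record when that record is first tested. For a single read with a known ranking, this is an ordinary replay.

The task $x_t$ may depend on all earlier rounds, but not on the random choices of round $t$. Thus the store may grow between tasks, and an attacker may react to past repairs.

**Repairable streams.** Fix $1\le d\le k$. A set is *good* for a task if its execution succeeds and tests at most $d$ deleted records. A stream is *repairable* if, in every outcome, some set $P$ with $|P|\le k$ is good for all its tasks. With $d=k$, this says only that $P$ repairs every task. Smaller $d$ describes a store with many bad records, few of which reach any one task.

The *optimum* for a class of policies is the infimum of their worst-case expected incident counts. The worst case ranges over all finite stores and repairable streams. Policies know $m,k,d$ and may know the store size and $N$.

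**Near-minimum repair.** Let $\mathrm{OPT}_t$ be the minimum size of a set that repairs $x_1,\dots,x_{t-1}$. For an integer $0\le\Delta\le k$, a policy is *$\Delta$-minimal* if it always satisfies

$$|R_t|\le \mathrm{OPT}_t+\Delta. \tag{1}$$

A policy that deploys minimum repairs is $0$-minimal. Every policy is $k$-minimal. We write

$$W=\sum_{j=1}^k m^j,\qquad Q=\binom{m+d}{d},\qquad H_j=\sum_{i=1}^j\frac1i. \tag{2}$$

## 3 CHAINREPAIR

### 3.1 SAMPLING RETRIEVAL CLASSES

A *word* is a sequence of $m$ letters "keep" and $d$ letters "delete." There are $Q$ words. To replay a word, answer the successive tests with its successive letters. No test can follow the $m$-th keep, so the word never runs out.

The *capped run* of a set $R$ answers tests according to $R$ until $d$ records have been deleted, and keeps all records tested afterward. Let $D$ and $S$ be its deleted and kept records. Then $R$ is good exactly when this run succeeds and $R\cap S=\varnothing$.

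The log of a replay determines which sets have it as their capped run. The log *refutes* those sets that are not good. For $d=k$, this is the trace reuse of WITREPAIR.

### 3.2 THE POOL OF UNREFUTED REPAIRS

Let $\mathcal T$ be the complete $m$-ary tree of depth $k$, and let $|v|$ denote the depth of a node. The tree has $W+1$ nodes. The policy maintains a *pool* of nodes, each carrying a set $R_v$ of size $|v|$. Initially the pool contains only the root, which carries $\varnothing$.

When a logged run with kept set $S$ refutes $R_v$, the node $v$ leaves the pool. If $|v|<k$, then for each $u\in S\setminus R_v$, a separate child of $v$ enters the pool carrying $R_v\cup\{u\}$.

These refutations certify that every set of size at most $k$ that is good for all past tasks contains a pool set. For $d=k$, the smallest pool depth is therefore a certified lower bound on $\mathrm{OPT}_t$.

### 3.3 SELECTION BY THE HEAVIEST CHAIN

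Partially order $\mathcal T$ by

$$u\prec v\quad\Longleftrightarrow\quad u\text{ is a proper ancestor of }v,\ \text{ or }\ |v|-|u|>\Delta. \tag{3}$$

Give the nodes independent exponential weights $\xi_v$ of mean one. For $U\subseteq\mathcal T$, let $w(U)$ be the largest total weight of a chain in $U$, with $w(\varnothing)=0$. Define

$$V(U)=\mathbb E\,w(U),\qquad \Lambda_\Delta=V(\mathcal T\setminus\{\text{root}\}),\qquad \Lambda=\Lambda_k. \tag{4}$$

Thus $\Lambda$ is the expected weight of the heaviest root-to-leaf path, excluding the root.

**Algorithm 1. CHAINREPAIR with allowance $\Delta$ and budget $1\le s\le Q$**

In each round:

1. Let $U$ consist of the pool nodes and all their descendants in $\mathcal T$.
2. Draw fresh weights. Deploy $R_v$, where $v$ is the first node of the heaviest chain in $U$.
3. After the task runs, replay a uniformly random set of $s$ distinct words.
4. Update the pool as in Section 3.2 until no logged run refutes a pool set.

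## 4 THEORY

Appendix A contains all proofs.

**Theorem 1 (Exact incident count).** *Consider repairable streams with $d=k$ and unlimited replays.*

*(a) The optimum for deterministic policies is $W$. It is attained without replays.*

*(b) For every $0\le\Delta\le k$, the optimum for randomized $\Delta$-minimal policies is $\Lambda_\Delta$. CHAINREPAIR attains it with $s=\binom{m+k}{k}$, and each set it deploys repairs all earlier tasks. In particular, the optimum over all policies is $\Lambda$.*

*The lower bounds hold for single-read streams fixed in advance. The optima $W$ and $\Lambda$ are unchanged if policies may instead withhold any fixed number $b\ge k$ of records.*

The potential $V(U)$ starts at $1+\Lambda_\Delta$ and never falls below one. It drops by at least the incident probability in every round. Conversely, an adversary can always refute a node that the policy uses almost as often as CHAINREPAIR would.

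**Proposition 1 (The price of minimality).** *Let $c_m>1$ solve $c-1-\ln c=\ln m$. Then $c_m\le2\ln(2m)$, and*

$$\Lambda\le c_mk,\qquad \lim_{k\to\infty}\frac{\Lambda}{k}=c_m,\qquad \Lambda_0=\sum_{j=1}^kH_{m^j}. \tag{5}$$

*For $0\le\Delta\le k$,*

$$\frac{k^2\ln m}{2(\Delta+1)}\le\Lambda_\Delta\le\frac{8k^2\ln m}{\Delta+1}. \tag{6}$$

The three main optima are statistics of one randomly weighted tree. Deterministic repair pays its expected total weight. Randomized minimum repair pays the expected sum of its level maxima. Unrestricted randomized repair pays only for its heaviest path. Insisting on minimum cardinality thus costs a factor $\Theta(k)$, even with the best randomization.

**Theorem 2 (Replays versus incidents).** *Let $I_s$ be the optimum for randomized policies with $s$ replays per round on repairable streams.*

*(a) For $1\le d\le k$ and $1\le s\le Q$,*

$$\max\left\{kH_m,\ \frac{\lfloor k/d\rfloor\,Q}{264(s+1)}\right\}\le I_s\le\frac Qs\,\Lambda. \tag{7}$$

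*The lower bound also holds for arbitrarily large $N$ when the policy may spend a total of $sN$ replays whenever it chooses.*

*(b) For $d=k$ and every $s\ge0$, we have $I_s\le\Lambda+W/(s+1)$.*

*(c) For $d=k$, we have $(m^k-1)/2\le I_0\le W$.*

The two sides of Eq. 7 differ by a factor $O(d\log m)$. For fixed $d$, a budget of $O(m^d)$ replays per task gives $\Theta(k\log m)$ incidents for every $k\geq d$. For fixed $d=k$, parts (a) and (b) give $I_s=\Theta(\log m+m^k/s)$ when $1\le s\le Q$.

Theorems 1(a) and 2(c) show that randomization and replay are both necessary. Without either one, the optimum for $d=k$ is $\Theta(m^k)$.

**Theorem 3 (Changing repairs and unrepairable tasks).** *Drop the repairability assumption. Fix $1\le s\le Q$ and $0<\eta\le1/2$. One policy with $s$ replays per round has the following guarantee for every comparison sequence $P_1,\dots,P_N$ in which $|P_t|\le k$ and $P_t$ is chosen before the random choices of round $t$.*

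*Put $P_0=\varnothing$ and $K=\sum_t|P_t\triangle P_{t-1}|$. Let $L$ count the rounds in which $P_t$ is not good. Then*

$$\mathbb E[\text{incidents}]\le\frac{\mathbb EL}{(1-\eta)^2}+\frac Qs\cdot\frac{\ln\big((m+1)k/\eta^2\big)}{\eta(1-\eta)}\,\mathbb EK. \tag{8}$$

This policy replaces the chain rule by multiplicative weights. It also covers a sampled agent if the seed is treated as part of the task and can be replayed. An unlucky seed then contributes to $L$.

## 5 NUMERICAL VALUES

We report no experiments. Table 1 evaluates the theorems for one top-4 read, the retrieval width used in the main WITREPAIR evaluation.

Table 1: **Optimal worst-case expected incidents** for $m=4$ and $d=k$, with full replay access.

| Policy class | $k=1$ | $k=6$ | $k=10$ |
|---|---:|---:|---:|
| Deterministic | 4 | 5,460 | 1,398,100 |
| Randomized, minimum cardinality | 2.08 | 32.74 | 82.18 |
| Randomized, at most $k$ deletions | 2.08 | at most 22.2 | at most 37.0 |

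Here $c_4<3.7$. With one replay per task, Theorem 2 gives at most $3.7k\binom{k+4}{4}=O(k^5)$ expected incidents. With none, the optimum is $\Theta(4^k)$.

## 6 RELATED WORK

**Memory repair.** WITREPAIR supplies our execution model, trace reuse, and the class count $\binom{m+k}{k}$ for one task (Anonymous, 2026). MemAudit attributes a failure to records (Tan et al., 2026), and MEMOREPAIR rebuilds derived records (Zhao et al., 2026). MEMSURGEON bounds the attack success rate after a repair on a fixed probe distribution (Sui et al., 2026). Our guarantees count failures on adaptively chosen future tasks, including failures caused by the repair itself.

**Online hitting sets.** If each task only requires deleting one member of a given $m$-set, our problem resembles one phase of a service system with $k$ servers (Feuerstein, 1998). Chiplunkar & Vishwanathan (2015) bound the deterministic faults by $\binom{m+k}{k}-1$. They obtain $O(k^2\log m)$ expected faults by choosing a random minimum hitting set. Our upper bound for $\Delta=0$ is the non-monotone counterpart of theirs.

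The pool is a standard bounded search tree, and its evolution is the Hydra game of Bienkowski et al. (2019). That game charges for movement in the tree. Hwang (2026) obtains competitive ratio $(k+1)\ln(2km)$ for these service systems and the tight order $k\log k$ for generalized $k$-server on uniform metrics. Those results bound movement. Theorem 1 identifies the exact number of failures for every size allowance.

**Online learning.** Randomized halving gives $O(k\log n)$ mistakes on a store of $n$ records (Littlestone & Warmuth, 1994). Chase & Mehalel (2026) give a randomized proper learner whose mistake bound is of order Littlestone dimension times $\log N$.

The proof of Theorem 3 adapts multiplicative weights for tracking and branching experts (Herbster & Warmuth, 1998; Gofer et al., 2013). That method already gives the order $k\log m$ for unrestricted policies with full replay access. Replays play the role of limited advice (Seldin et al., 2014), with retrieval classes in place of experts. The new parts here are the exact optima, the price of minimality, and the replay bounds.

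**Random playouts.** Deriving a minimax strategy from a random completion of the game follows Abernethy et al. (2008). Heaviest chains with exponential weights are completion times of Markov PERT networks (Kulkarni & Adlakha, 1986). The limit in Eq. 5 uses Biggins (1976).

## 7 CONCLUSION

Under deterministic replay and a common repair of size at most $k$, the worst-case cost of lifelong memory repair has an exact value. With full replay access, randomizing among minimum repairs reduces it from exponential to quadratic in $k$. Allowing up to $k$ deletions throughout makes it linear.

Three limitations remain. Theorem 2 leaves a factor $O(d\log m)$ in general. CHAINREPAIR can need time and space exponential in $k$, even when it makes few replays. The exact lower bounds use adversarial labels and large stores, so they do not predict typical incident counts.

## REPRODUCIBILITY STATEMENT

The only external theorem used is the branching random walk limit stated in Appendix A.5. Table 1 follows from Eqs. 2 and 5.

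## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked.

## A PROOFS AND STRUCTURAL DETAILS

### A.1 THE CHAIN POTENTIAL

For nonempty $U\subseteq\mathcal T$, the heaviest chain is almost surely unique. Since the weights are positive, it starts at a minimal element of $U$. Let $p_U$ be the distribution of this element.

**Lemma 1.** *For every minimal $v\in U$ and every $U'\subseteq U$,*

$$V(U)-V(U\setminus\{v\})=p_U(v),\qquad V(U)-V(U')\ge p_U(U\setminus U'). \tag{9}$$

*Proof.* Put $Y=w(\{u\in U:v\prec u\})$ and $a=w(U\setminus\{v\})-Y$. Then $a\ge0$, and $a$ is independent of $\xi_v$. Since $v$ is minimal, the heaviest chain containing it has weight $\xi_v+Y$. Hence

$$w(U)-w(U\setminus\{v\})=(\xi_v-a)_+.$$

Conditional on $a$, both the expectation of the right side and the probability that $\xi_v>a$ equal $e^{-a}$. Up to a null set, $\xi_v>a$ is the event that the heaviest chain starts at $v$. This proves the equality.

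Let $X$ be the set of minimal elements of $U$ outside $U'$. A chain contains at most one of them. Therefore at most one term of

$$\sum_{v\in X}\big(w(U)-w(U\setminus\{v\})\big)$$

is nonzero. That term is at most $w(U)-w(U')$, because $U'\subseteq U\setminus\{v\}$. Taking expectations proves the inequality. □

### A.2 REFUTATION AND COVERAGE

**Lemma 2.** *Let the capped run of $R$ have deleted set $D$ and kept set $S$.*

*(a) Some word produces this run.*

*(b) If $P$ is good and $R$ is not, then $P$ and $R$ differ on $D\cup S$. If also $R\subseteq P$, then $P$ meets $S\setminus R$.*

*Proof.* The run has at most $m$ keeps and $d$ deletions, so its answer sequence extends to a word. This proves (a).

If $R\cap S=\varnothing$, the capped run is the true execution of $R$. Otherwise the true execution tests more than $d$ deleted records. This verifies the criterion for goodness in Section 3.1.

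If $P$ and $R$ agree on $D\cup S$, induction over the tests shows that they have the same capped run. They also have the same intersection with $S$, so both are good or neither is. The last assertion follows from $D\subseteq R$. □

**Lemma 3.** *At every time, each set $P$ of size at most $k$ that is good for all tasks so far contains a pool set.*

*Proof.* Initially $P$ contains the root's set. Suppose a pool set $R_v\subseteq P$ is refuted. By Lemma 2, $P$ contains some $u\in S\setminus R_v$. Thus $|v|<k$, and the new pool set $R_v\cup\{u\}$ lies in $P$. □

In particular, the pool never becomes empty on a repairable stream. Each node leaves the pool at most once, so at most $W$ nodes ever leave.

### A.3 UPPER BOUNDS IN THEOREMS 1 AND 2

**CHAINREPAIR.** Let $U_t$ be the set $U$ in round $t$, and let $h_t$ be the smallest pool depth. By Eq. 3, the minimal elements of $U_t$ are exactly the pool nodes of depth at most $h_t+\Delta$. Step 2 is therefore well defined. For $d=k$, Lemma 3 gives $h_t\le\mathrm{OPT}_t$, so the policy is $\Delta$-minimal.

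Condition on the past and on $x_t$. Let $\phi_t$ be the $p_{U_t}$-probability of the pool nodes whose sets are not good for $x_t$. The incident probability is at most $\phi_t$. By Lemma 2(a), each such node is refuted with probability at least $s/Q$. Since $U_{t+1}\subseteq U_t$, Lemma 1 gives

$$\mathbb E\big[V(U_t)-V(U_{t+1})\mid\text{past},x_t\big]\ge\frac sQ\,\phi_t.$$

The root precedes every other node, so $V(U_1)=1+\Lambda_\Delta$. The final set is nonempty, so $V(U_{N+1})\ge1$. Summing yields

$$\mathbb E[\text{incidents}]\le\frac Qs\,\Lambda_\Delta. \tag{10}$$

This proves the upper bounds in Theorems 1(b) and 2(a). When $s=Q$, every capped run of every past task is logged. Step 4 then leaves only sets that are good for all past tasks.

**Deterministic repair.** Let $d=k$. Deploy any pool set, chosen by a fixed rule. If it fails, its own execution refutes it. Each incident removes a pool node, so there are at most $W$ incidents. This proves the upper bounds in Theorems 1(a) and 2(c).

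**Theorem 2(b).** Take $\Delta=d=k$. Draw $s+1$ independent nodes from $p_{U_t}$, deploy the first, and replay the others. Update the pool using these executions. A node of probability $p$ is executed with probability

$$r=1-(1-p)^{s+1}\ge\frac{(s+1)p}{1+(s+1)p}.$$

Hence $p\le r\,\big(p+1/(s+1)\big)$. Charge $p+1/(s+1)$ to each node that is executed and fails. The expected charge in a round is at least the incident probability. By Lemma 1, the terms $p$ sum to at most $\Lambda$ over the stream. At most $W$ nodes are charged. The bound follows. □

### A.4 LOWER BOUNDS IN THEOREM 1

We allow $|R_t|\le b$ for a fixed $b\ge k$ and reveal each task completely after it runs. For policies without the restriction in Eq. 1, use the order with $\Delta=k$, in which every pool node is minimal.

**The tasks.** Let $D$ and $G$ be disjoint sets with $|G|\in\{0,m\}$. The single-read task $X(D,G)$ ranks $D$ first, then $G$, then $m$ reserved filler records, and then the rest. It fails exactly when its context contains all of $G$ and none of $D$. Equivalently,

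$$X(D,G)\text{ fails under }R\quad\Longleftrightarrow\quad D\subseteq R\ \text{ and }\ G\cap R=\varnothing. \tag{11}$$

The adversary maintains its own pool, starting from the root, and defines $U$ as in Algorithm 1. It *processes* a pool node $v$ as follows.

- If $|v|<k$, it chooses a group $G$ of $m$ unused records, issues $X(R_v,G)$, and replaces $v$ by children carrying $R_v\cup\{u\}$ for $u\in G$.
- If $|v|=k$, it issues $X(R_v,\varnothing)$ and removes $v$.

In both cases $U$ becomes $U\setminus\{v\}$. Two facts hold throughout.

*Every pool set repairs all issued tasks.* Each non-root node introduces its own record. Thus, if $u$ was processed and $R_u\subseteq R_v$ for a pool node $v$, then $u$ is a proper ancestor of $v$. The set $R_v$ then meets the group used at $u$, and Eq. 11 applies.

*Every set $R$ that repairs all issued tasks contains a pool set.* Start at the root. If $R_u\subseteq R$ and $u$ was processed, then $R$ must meet the group used at $u$. In particular that group is nonempty, and $R$ contains a child's set. Continue until a pool node is reached.

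Consequently the stream is repairable while $U\ne\varnothing$, and $\mathrm{OPT}_t$ equals the smallest pool depth.

**Deterministic policies.** The next deployment $R$ is determined by the tasks already issued. If it fails one of them, issue that task again. Otherwise process a pool node with $R_v\subseteq R$, choosing any new group disjoint from $R$. Each of the first $W$ rounds is an incident. At most $W$ of the $W+1$ nodes are processed, so the stream is repairable.

**Randomized policies.** Fix $0<\varepsilon<1$. Take a store of at least $m(W+1+\lceil b/\varepsilon\rceil)+b$ actionable records and a horizon $N\ge W+\lceil W\Lambda_\Delta/\varepsilon\rceil$. We build a fixed stream inductively. For a fixed prefix, the distribution of the next deployment $R$ is determined by the policy.

If some issued task fails under $R$ with probability at least $\varepsilon/W$, issue it again. Otherwise, since at most $W$ distinct tasks have been issued, $R$ repairs all of them with probability at least $1-\varepsilon$. In that event it contains a pool set $R_v$. Under Eq. 1, we have $|v|\le|R|\le\mathrm{OPT}_t+\Delta$, so $v$ is minimal in $U$.

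Writing $a_v=\Pr[R_v\subseteq R]$, we obtain

$$\sum_{v\text{ minimal in }U}a_v\ge1-\varepsilon.$$

Some minimal $v$ therefore has $a_v\ge(1-\varepsilon)p_U(v)$. Process this node.

If a group is needed, consider $\lceil b/\varepsilon\rceil$ disjoint unused groups. Every realization of $R$ meets at most $b$ of them. Hence one group $G$ satisfies

$$\Pr[R_v\subseteq R,\ G\cap R\ne\varnothing]\le\varepsilon a_v.$$

Use that group. By Eq. 11 and Lemma 1, the incident probability in either case is at least

$$(1-\varepsilon)^2\big(V(U)-V(U\setminus\{v\})\big).$$

Stop after $\lceil W\Lambda_\Delta/\varepsilon\rceil$ repetitions or when $|U|=1$, and pad the stream with tasks that always succeed. In the first case, the repetitions alone cost at least $\Lambda_\Delta$ in expectation. In the second, the potential has fallen from $1+\Lambda_\Delta$ to $1$, so the expected cost is at least $(1-\varepsilon)^2\Lambda_\Delta$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. □

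### A.5 PROOF OF PROPOSITION 1

Let $M_k$ be the heaviest path weight, excluding the root. For $0<\lambda<1$, Jensen's inequality and a sum over the $m^k$ paths give

$$e^{\lambda\Lambda}\le\mathbb Ee^{\lambda M_k}\le\left(\frac m{1-\lambda}\right)^k.$$

Differentiation shows that $\lambda^{-1}\ln\big(m/(1-\lambda)\big)$ has minimum $c_m$, attained at $\lambda=1-1/c_m$. Thus $\Lambda\le c_mk$. Taking $\lambda=1/2$ shows $c_m\le2\ln(2m)$.

We use the following case of the branching random walk theorem (Biggins, 1976). For independent, identically distributed nonnegative weights on the $m$-ary tree, with a finite exponential moment,

$$M_k/k\longrightarrow\inf_{\lambda>0}\lambda^{-1}\ln\big(m\,\mathbb Ee^{\lambda\xi}\big)\quad\text{almost surely}.$$

Here the limit is $c_m$. Fatou's lemma and the upper bound give $\Lambda/k\to c_m$.

For $\Delta=0$, nodes on different levels are always comparable. The heaviest chain takes the heaviest node on each level. The maximum of $j$ unit exponentials has mean $H_j$, which gives the formula for $\Lambda_0$.

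Put $g=\Delta+1$. The heaviest nodes on the positive levels $k,k-g,k-2g,\dots$ form a chain. Therefore

$$\Lambda_\Delta\ge\ln m\sum_{i\ge0}(k-ig)_+\ge\frac{k^2\ln m}{2g}.$$

For the upper bound, divide levels $1,\dots,k$ into $\lceil k/g\rceil\le2k/g$ blocks of at most $g$ consecutive levels. Within a block, a chain lies on a single root-to-leaf path. Hence $\Lambda_\Delta\le(2k/g)\Lambda\le8k^2\ln m/g$. □

### A.6 LOWER BOUNDS IN THEOREM 2

**The term $kH_m$.** Run the construction of Appendix A.4 with a depth-one tree $k$ times in succession, using disjoint groups and the cap $b=k$. Each copy costs at least $(1-\varepsilon)^2H_m$, even with unlimited replays.

Take one surviving pool set from each copy, and let $P$ be their union. It has size at most $k$ and contains no filler. Each task tests at most one member of $P$, and $P$ repairs it. The stream is thus repairable for every $d\ge1$.

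**The replay term.** Put $r=\lfloor k/d\rfloor$. If $Q<128(s+1)$, the preceding bound suffices. Otherwise take any integer $\ell\ge Q$ and set

$$N=r\ell,\qquad J=4(s+1)\ell,\qquad \theta=\left\lceil\frac{32(s+1)\ell}{Q}\right\rceil,\qquad \gamma=\frac1{2\theta}.$$

Then $\theta\le33(s+1)\ell/Q\le\ell/2$.

Choose disjoint record sets $B_1,\dots,B_r$ of size $m+d$. Divide the stream into $r$ periods of length $\ell$. Every task in period $i$ makes one read from a fixed ranking that lists $B_i$ first. There are $Q$ contexts inside $B_i$. Choose one, $C_i$, uniformly and independently for each period. Label the contexts as follows:

- $C_i$ always succeeds.
- Every other context inside $B_i$ fails independently in each round with probability $\gamma$.
- All remaining contexts fail.

The set $P=\bigcup_i(B_i\setminus C_i)$ has size at most $k$ and is good for every task.

A *probe* is an execution of a previously unobserved pair of round and context. It belongs to the period of that round. Every deployment is a probe, and there are at most $(s+1)N$ probes in total.

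Fix $i$. For a context $C$ inside $B_i$, let $E_C$ be the event that $C$ receives at least $\theta$ of the first $J$ probes belonging to period $i$. Let $\Pr_0$ denote the experiment in which all contexts inside $B_i$ fail independently with probability $\gamma$, with the other periods unchanged.

Consider a transcript that stops at the $\theta$-th probe of $C$ and shows no failure at $C$. Its probability under $\Pr_0$ is at least $(1-\gamma)^\theta\ge1/2$ times its probability given $C_i=C$. Hence $\Pr[E_C\mid C_i=C]\le2\Pr_0[E_C]$. At most $J/\theta$ of the events $E_C$ can occur together, so

$$\Pr[E_{C_i}]\le\frac{2J}{\theta Q}\le\frac14.$$

At most $r/4$ periods receive more than $J$ probes. In expectation, at least $r/2$ periods therefore have fewer than $\theta$ probes of $C_i$. Each such period has at least $\ell/2$ deployments with another context. Thus the expected number of deployments with a context other than their period's $C_i$ is at least $r\ell/4$.

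Conditional on the past, the secret contexts, and the deployed set, each such deployment fails with probability at least $\gamma$. It follows that

$$\mathbb E[\text{incidents}]\ge\frac{\gamma r\ell}{4}=\frac{r\ell}{8\theta}\ge\frac{rQ}{264(s+1)}.$$

Only the total number of replays was used. This completes part (a).

**No replays.** Take disjoint groups $G_1,\dots,G_k$ of size $m$. A *transversal* contains exactly one record from each group. Consider the $k$ tasks $X(\varnothing,G_i)$ and the $m^k$ tasks $X(D,\varnothing)$ for transversals $D$. Every set of size at most $k$ fails at least one of them.

In the *null stream*, each round draws uniformly and independently from this list. Each round has conditional incident probability at least $1/(k+m^k)$. For sufficiently large $N$, every policy therefore suffers at least $m^k$ incidents with probability at least $1-\varepsilon$.

For the real stream, choose a uniformly random transversal $P$ and make the task $X(P,\varnothing)$ always succeed, keeping its ranking. Then $P$ repairs every task. Couple the two streams by using the same draws and policy coins.

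Say that $D$ is *tried* when it is deployed in a round that draws its own task. Without replays, the two runs agree until $P$ is tried. If $P$ is the $j$-th distinct transversal tried in the null run, the real run has at least $j-1$ incidents. If $P$ is never tried, the runs coincide.

On the event that the null run has at least $m^k$ incidents, averaging over $P$ gives at least $(m^k-1)/2$ incidents in the real run. Letting $\varepsilon\to0$ proves part (c). □

### A.7 PROOF OF THEOREM 3

Put $\rho=s/Q$ and $B=(m+1)k$. Maintain weights on sets of size at most $k$, starting with weight one on $\varnothing$ and zero elsewhere. In each round, deploy a set with probability proportional to its weight. Then replay $s$ distinct uniformly chosen words.

Assign to each capped run the lexicographically first word that produces it. A set is *flagged* if it is not good and the word assigned to its capped run was drawn. The logs determine which sets are flagged. Each set that is not good is flagged with conditional probability exactly $\rho$.

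Let $S$ be the kept set in the capped run of a flagged set $R$. Its *neighbors* are:

- $R\setminus\{u\}$ for $u\in R$;
- $R\cup\{u\}$ for $u\in S\setminus R$, if $|R|<k$;
- $(R\setminus\{u'\})\cup\{u\}$ for $u'\in R$ and $u\in S\setminus R$, if $|R|=k$.

There are at most $B$ neighbors. Simultaneously, each flagged set retains a fraction $1-\eta$ of its weight and passes a fraction $\eta^2/B$ to each neighbor. The remainder is discarded.

Let $Z_t$ be the total weight before round $t$, and let $\psi_t$ be the flagged fraction. Then $Z_{t+1}\le Z_t\big(1-\eta(1-\eta)\psi_t\big)$. The conditional mean of $\psi_t$ is at least $\rho$ times the incident probability. Hence

$$\mathbb E\ln Z_{N+1}\le-\rho\,\eta(1-\eta)\,\mathbb E[\text{incidents}]. \tag{12}$$

To bound $Z_{N+1}$ from below, follow a set $Y_t$, starting at $Y_1=\varnothing$. There are three cases.

1. If $Y_t$ is not flagged, keep it. Its weight does not decrease.
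2. If $Y_t$ is flagged and $P_t$ is not good, keep it. It retains at least a fraction $1-\eta$ of its weight. The expected number of such rounds is at most $\rho\,\mathbb EL$.
3. If $Y_t$ is flagged and $P_t$ is good, Lemma 2 gives a tested record $u\in Y_t\triangle P_t$. If $u\in Y_t$, remove it. Otherwise $u\in S\setminus Y_t$, and we add it. If we add it when $|Y_t|=k$, we also remove a member of $Y_t\setminus P_t$, which exists because $|P_t|\le k$. The resulting neighbor is strictly closer to $P_t$ and has at least $\eta^2/B$ times the previous weight of $Y_t$.

The symmetric-difference distance to the comparison set starts at zero and increases by at most $K$ in total. Case 3 therefore occurs at most $K$ times. Since $Z_{N+1}$ is at least the weight of $Y_{N+1}$,

$$\mathbb E\ln Z_{N+1}\ge-\rho\,\mathbb EL\,\ln\frac1{1-\eta}-\mathbb EK\,\ln\frac B{\eta^2}. \tag{13}$$

Combining Eqs. 12 and 13 with $\ln\frac1{1-\eta}\le\frac\eta{1-\eta}$ proves Eq. 8. □
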